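# Strategyproof Pareto-Stable Marriage by Edge Duplication Takes $\Theta(n^4)$ Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domaniç, Lam, and Plaxton gave an $O(n^4)$-time mechanism for marriage with ties and incomplete lists that is Pareto-stable and strategyproof for the men. Unlike deferred acceptance, it has the women answer each proposal jointly. We determine what it costs to let each woman answer alone. The algorithms we consider replace each man-woman pair by parallel copies, order the copies strictly, and run the Gale-Shapley algorithm, with a man's report affecting only his own list. Within this class, strategyproofness and Pareto-stability require $\Omega(n^4)$ proposals in the worst case, where $n$ is the number of agents on each side. A simple member of the class is Pareto-stable and group strategyproof with $O(n^4)$ proposals. The lower bound holds even if each agent has at most four indifference classes, and the only Pareto improvements to be excluded are swaps between two couples. For that weaker task, $O(n^2)$ proposals suffice when strategyproofness is dropped.

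## 1 Introduction

The deferred acceptance (DA) algorithm of Gale and Shapley [12] asks very little of its participants. A man works down his own list, and a woman keeps the best offer she has seen. With strict preferences, these local decisions yield a stable and Pareto-optimal matching, and no coalition of men can all gain by lying [8].

This paper concerns the stable marriage model with incomplete and weak preferences (SMIW). Breaking the ties in a fixed way and running DA preserves weak stability and strategyproofness, but the result need not be Pareto-optimal. (Strategyproofness always refers to the men.) Sotomayor [20] advocates *Pareto-stable* matchings, which are both weakly stable and Pareto-optimal. Erdil and Ergin [9] compute them by following DA with a phase of Pareto improvements.

Domaniç, Lam, and Plaxton [6] show that this two-phase method can be manipulated, and they give the first strategyproof Pareto-stable mechanism. It runs in $O(n^4)$ time on a market with $n$ men and $n$ women, and it is also group strategyproof [7]. Kawase and Sato [18] extend the stability, efficiency, and incentive guarantees to firms with gross substitutes preferences. These mechanisms give up the locality of DA. A man applies to a whole indifference class at once, and the other side answers by solving an optimization problem over the entire market. We ask whether this joint step can be removed, and at what price.

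A standard way to get more out of DA while keeping its locality is *edge duplication*: replace each pair by several parallel copies, order the copies strictly, and run DA on the copies. Király's promotions [19] and Kavitha's levels [17] can be viewed in this way. Yokoi [21] and Csáji [4] use the technique explicitly to obtain large stable matchings under ties. We formalize it as a *proposal scheme*. A scheme may use any number of copies, and a copy may carry an arbitrary message. The orders may depend on the identities of the agents and on the preferences of all of the women. The essential restriction is that a man's report affects only his own list.

Our main result is a lower bound for all such schemes. Let $m$ be the number of pairs in which the woman is acceptable to the man. Every strategyproof Pareto-stable scheme makes $\Omega(mn^2)$ proposals on some instance, for $m$ of any order from $n$ to $n^2$. In particular, it makes $\Omega(n^4)$ proposals in the worst case. Skipping proposals that are bound to be refused does not remove the difficulty, since there are instances with $m\le n$ on which $\Omega(n^3)$ proposals are tentatively *accepted*. Both bounds also hold for lotteries over such schemes.

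The proof needs only a small part of Pareto-optimality, namely that no swap of partners between two couples is a Pareto improvement. It uses only instances in which each agent has at most four indifference classes. On those instances, a weakly stable scheme that is not required to be strategyproof can exclude such swaps with $13m$ proposals. A weakly stable strategyproof scheme that is not required to exclude them needs only $m$. Asking for both costs a factor of order $n^2$.

We also show that the bound is tight, by giving a group strategyproof Pareto-stable scheme that makes $O(mn^2)$ proposals. The existence theorems of [6, 7] for SMIW thus follow from a single run of ordinary DA on a strict instance of size $O(n^4)$, and no proposal scheme achieves a smaller order of size. We stress that the lower bound concerns proposal schemes. It does not apply to centralized algorithms, including that of [6].

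Earlier lower bounds address different models. Finding a stable matching requires $\Omega(n^2)$ bits of communication [14], finding a large matching with short messages requires interaction [5], and incentives can increase communication in general mechanism design problems [11]. A bound on communication cannot exceed the size of the input, which here is $O(n^2\log n)$ bits. We know of no earlier lower bound that covers all edge duplication rules.

Several ingredients of our proofs are borrowed. Lemma 3 adapts Ergin's acyclicity condition [10]. Our scheme uses artificial prices that rise in unit steps, as in Crawford and Knoer [3], and it sums unit errors over a matching, as in the analysis of the auction algorithm [2]. Reserve and maximum prices appear in Aggarwal et al. [1]. The use of fixed priorities for the men comes from [6], and their encoding in an auxiliary market with money comes from [7].

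Section 2 defines proposal schemes. Section 3 derives the structure that strategyproofness imposes on them, and Section 4 turns this structure into the lower bounds. Section 5 gives the scheme that attains them. Appendix A treats schemes that need not be strategyproof.

## 2 Proposal Schemes

This section recalls the SMIW model and defines the class of algorithms that we study.

### 2.1 The Market

There is a set $P$ of $n$ men and a set $Q$ of $n$ women. Each man $p$ has a complete and transitive preference relation $\succeq_p$ on $Q\cup\{\varnothing\}$, where $\varnothing$ stands for being unmatched. Each woman $q$ has such a relation $\succeq_q$ on $P\cup\{\varnothing\}$. The indifference classes of a relation are its *tiers*. Woman $q$ is *acceptable* to $p$ if $q\succeq_p\varnothing$, and $m$ is the number of such pairs.

We write $\mu(v)$ for the partner of agent $v$ in a matching $\mu$, with $\mu(v)=\varnothing$ if there is none. The matching is *individually rational* if $\mu(v)\succeq_v\varnothing$ for all $v$. It is *weakly stable* if, in addition, no pair $(p,q)$ has $q\succ_p\mu(p)$ and $p\succ_q\mu(q)$.

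A matching *dominates* $\mu$ if every agent weakly prefers it to $\mu$ and some agent strictly prefers it. A weakly stable matching that is not dominated is *Pareto-stable*. We call $\mu$ *swap-optimal* if it is not dominated by any matching obtained from it by exchanging the partners of two matched men.

A mechanism is *group strategyproof* if no nonempty set of men can change their reports so that each of them gets a strictly better result. It is *strategyproof* if no single man can do so.

### 2.2 Deferred Acceptance on Parallel Edges

A *contract* is a triple $(p,q,x)$ consisting of a man, a woman, and an arbitrary label. It represents one copy of the pair $(p,q)$. A *proposal scheme* specifies a set of contracts and the following orders.

- Each woman has a *ranking*, which is a strict linear order on her contracts and $\varnothing$.
- Each man has, for each preference relation that he might report, a finite *list* of distinct contracts of his with women acceptable under that report.

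All of this may depend on $n$, on the identities of the agents, and on the women's preferences. The contract set and the rankings do not depend on the men's reports, and a man's list does not depend on the reports of the other men. A label may, however, encode its sender's entire report. The words "above" and "below", and the symbols $<$ and $\le$ applied to contracts, refer to the ranking of the woman concerned.

**Algorithm 1** (DA).

1. Initially, every woman holds $\varnothing$.
2. While some man has no contract held and has not exhausted his list, choose any such man. He *proposes* the next contract $c$ on his list. If $c$ is above what its woman holds, she *accepts* $c$ and rejects the contract she held, if any. Otherwise she rejects $c$.
3. Return the matching formed by the held contracts.

Three facts are immediate.

- **(D1)** A woman always holds the highest of $\varnothing$ and the contracts proposed to her so far.
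- **(D2)** At termination, a matched man has proposed exactly the contracts on his list up to and including his final one. An unmatched man has proposed his whole list.
- **(D3)** A contract above $\varnothing$ is rejected only if another man has proposed a higher contract to the same woman.

We also use two published results. First, the final contracts form the man-optimal stable allocation for the given lists and rankings, so they do not depend on the choices made in Step 2 [12, 16]. Each scheme therefore defines a mechanism. Second, fix a finite set of contracts and the rankings. Suppose that each man has a strict order on his contracts and $\varnothing$, and lists in that order the contracts he prefers to $\varnothing$. Then no nonempty set of men can submit other lists so that each obtains an outcome strictly better in his own order [15].

## 3 Sound Schemes

An instance is *plain* if every woman is indifferent among all men and prefers each of them to $\varnothing$, and every man makes a report of one of the following two kinds.

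- The report $T$, for a possibly empty set $T\subseteq Q$, ties the women of $T$ and prefers them to $\varnothing$.
- The report $\langle q,r\rangle$, for distinct women $q$ and $r$, states that $q\succ r\succ\varnothing$.

In both cases the remaining women are tied and are worse than $\varnothing$.

A scheme is *sound* if its output on every plain instance is weakly stable and swap-optimal, and no man in a plain instance gains by switching to another plain report. Every strategyproof Pareto-stable scheme is sound. Throughout this section we fix a sound scheme and consider only plain instances. A man whose report is not specified reports the empty set.

Section 3.1 finds $\Omega(n)$ men whom all women order in the same way. Section 3.2 shows that this order must be respected when two men compete through a chain of indifferent men, however long the chain. Each indifferent man passes on competing offers with a rounding error, whose size depends on how coarse his list is. Section 3.3 makes these errors accumulate along a chain. As a result, a typical list must pass through $\Omega(n)$ contracts between each two consecutive men of the order.

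### 3.1 Strength of a Man

Fix the reports of all men other than $p$. We say that $p$ *can reach* $q$ if he is matched to $q$ when he reports $\{q\}$.

**Lemma 1.** If $p$ is matched to $q$ under some plain report, then he can reach $q$. If $p$ can reach $q$, then under every plain report his result is at least as good as $q$ according to that report.

*Proof.* If the first claim failed, a man with true preferences $\{q\}$ would gain by lying. If the second failed, a man would gain by reporting $\{q\}$. ∎

If $p$ reports $\{q\}$ and all other men report the empty set, weak stability forces $p$ to be matched to $q$. So his list for this report contains a contract above $\varnothing$. Let $t(p,q)$ be the highest contract on that list. We say that $p$ is *stronger than $p'$ at $q$* if $t(p,q)>t(p',q)$.

**Lemma 2.** Suppose that $p$ reports $\{q\}$. Then he proposes no contract above $t(p,q)$. At termination, either he is matched to $q$, or she holds a contract above $t(p,q)$. In particular, if every report is a set of size at most one, then each woman named in some report is matched to the man who is strongest at her among those naming her.

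*Proof.* The first claim holds by the definition of $t(p,q)$. If $p$ is not matched to $q$, he is unmatched and has proposed $t(p,q)$ by (D2), so (D1) gives the second claim. The last claim follows from these two. ∎

**Lemma 3.** There are $\lceil n/2\rceil$ men whose order of strength is the same at every woman.

*Proof.* Suppose that $p$ is stronger than $p'$ at $q$, and that $p'$ is stronger than $p''$ at $q$. We claim that $p$ is stronger than $p''$ at every woman. The lemma then follows by taking every second man in the order of strength at one woman.

Assume instead that $p''$ is stronger than $p$ at some woman $r$. Let $p'$ report $\{q\}$. If $p$ reports either $\{q\}$ or $\{r\}$, then by Lemma 2, $p''$ can reach $r$ but not $q$. By Lemma 1, $p''$ is then matched to $r$ when he reports $\langle q,r\rangle$.

Fix this report of $p''$. We have just seen that $p$ cannot reach $r$. However, $p$ can reach $q$. Otherwise, when he reports $\{q\}$, she would end with a contract above $t(p,q)$. That contract cannot belong to $p'$, who is weaker at $q$, or to $p''$, who is matched to $r$.

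Now let $p$ report $\langle r,q\rangle$. By Lemma 1 he is matched to $q$. By weak stability $r$ is matched, and her partner can only be $p''$. Exchanging partners benefits both men and leaves the women indifferent, contrary to swap-optimality. ∎

From now on assume that $n\ge480$, and put
$$a=\lfloor n/20\rfloor,\qquad J=\lfloor a/24\rfloor,\qquad K=aJ .$$
Thus $J\ge1$ and $K=\Theta(n^2)$. Take $10a$ of the men given by Lemma 3, and divide them as follows in increasing order of strength.

- The weakest $a+2$ are the *markers* $s_0,\dots,s_{a+1}$.
- The next $8a$ are the *carriers*, and they form the set $H$.
- The strongest $a-2$ are the *guards*.

### 3.2 Chains

Fix a set $Q_0$ of $2a$ women. For the rest of Section 3, also fix a set $B\subseteq Q_0$ with $|B|\le a-2$, and let $W=Q_0\setminus B$. Then $a+2\le|W|\le2a$. The set $B$ serves only to make the men's ties long, and it may be taken to be empty on a first reading.

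Assign a distinct guard $g(b)$ to each $b\in B$. A contract with $b\in B$ is *harmless* if it is below $t(g(b),b)$. By Lemma 2, if $g(b)$ reports $\{b\}$, then no carrier ends up matched to $b$ through a harmless contract.

For a carrier $p$ and a two-element set $e\subseteq W$, let $L(p,e)$ be the list of $p$ for the report $B\cup e$. A *cut* is a function $\theta$ that assigns to each $q\in W$ a contract of hers with $\varnothing<\theta(q)<t(s_a,q)$.

**Lemma 4.** Let $\theta$ be a cut. Then $L(p,e)$ contains a contract with some $q\in e$ that is above $\theta(q)$. Every contract with a woman of $B$ that precedes the earliest such contract is harmless.

*Proof.* Write $e=\{q,r\}$. Let each guard $g(b)$ report $\{b\}$, let $s_a$ report $\{q\}$, and let $s_{a+1}$ report $\{r\}$. By Lemma 2, $p$ can reach $q$ and $r$ but no woman of $B$. So when he reports $B\cup e$, Lemma 1 shows that he is matched to $q$ or $r$, say through the contract $c$.

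The marker who names that woman is then unmatched. By Lemma 2, $c$ is above that marker's highest contract, and hence above the cut. Every contract preceding $c$ has been proposed. Each $b\in B$ ends with $\varnothing$ or with a contract of her guard. By (D1), all contracts that $p$ proposed to her are harmless. ∎

We write $\mathit{first}(p,e,\theta)$ for the earliest contract described in Lemma 4.

Let $s'$ be a marker. A *chain anchored at $s'$* consists of an integer $h\ge0$, distinct women $q_0,\dots,q_h\in W$, distinct carriers $p_1,\dots,p_h$, and contracts $c_1,\dots,c_{h+1}$ above $\varnothing$, such that the following conditions hold.

1. For $1\le i\le h$, the contract $c_i$ is a contract with $q_{i-1}$ on the list $L(p_i,\{q_{i-1},q_i\})$.
2. Among the contracts preceding $c_i$ on that list, those with $q_i$ are below $c_{i+1}$, and those with women of $B$ are harmless.
3. $c_{h+1}=t(s',q_h)$.

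**Lemma 5.** If $s$ is a marker stronger than $s'$, then every chain anchored at $s'$ has $c_1<t(s,q_0)$.

*Proof.* For $h=0$ this is the definition of strength. Let $h\ge1$ and assume that the claim fails. The two contracts belong to different men, so $c_1>t(s,q_0)$.

Let each guard $g(b)$ report $\{b\}$, let each $p_i$ report $B\cup\{q_{i-1},q_i\}$, and let $s'$ report $\{q_h\}$. Write $p_{h+1}=s'$. We will vary the report of $s$, using the following observation for $0\le j\le h+1$.

> $(*)$ Suppose that, for each $1\le i\le j$, the man $s$ proposes no contract above $c_i$ to $q_{i-1}$. Then none of $c_1,\dots,c_j$ is ever rejected.

To prove $(*)$, use induction on $i$. Apart from $p_i$ and $s$, the only man who can propose to $q_{i-1}$ is $p_{i-1}$, if $i\ge2$. Since $c_{i-1}$ is never rejected, he never goes beyond it on his list. By condition 2, his proposals to $q_{i-1}$ are below $c_i$. Hence (D3) shows that $c_i$ is never rejected.

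*The man $s$ cannot reach $q_0$.* If he reports $\{q_0\}$, then $(*)$ applies with $j=h+1$. So each of $p_1,\dots,p_{h+1}$ is matched, through his contract $c_i$ or an earlier one. None of them is matched into $B$, since those earlier contracts are harmless. These $h+1$ men therefore occupy all of $q_0,\dots,q_h$.

*The man $s$ can reach $q_h$.* If he reports $\{q_h\}$, then $(*)$ applies with $j=h$. So neither $p_h$ nor $s'$ proposes to $q_h$ a contract above $c_{h+1}$. Since $c_{h+1}<t(s,q_h)$, Lemma 2 shows that $s$ is matched to $q_h$.

It follows that for some $1\le i\le h$, the man $s$ can reach $q_i$ but not $q_{i-1}$. Let him report $\langle q_{i-1},q_i\rangle$. By Lemma 1 he is matched to $q_i$. By weak stability $q_{i-1}$ is matched, either to $p_i$ or, if $i\ge2$, to $p_{i-1}$.

Suppose that her partner is $p_{i-1}$. Since $(*)$ applies with $j=i-1$, the contract she holds is below $c_i$. By (D1), $c_i$ was never proposed. By (D2), $p_i$ is then matched through a contract preceding $c_i$. This is impossible, because $q_{i-1}$ and $q_i$ have other partners and his earlier contracts with $B$ are harmless.

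Thus $q_{i-1}$ is matched to $p_i$. Exchanging the partners of $s$ and $p_i$ benefits $s$ and leaves everyone else indifferent. This contradicts swap-optimality. ∎

### 3.3 Bands

We now raise a cut $J$ times, starting from the highest contracts of one marker. Each step passes a contract on most lists, yet Lemma 5 keeps the cut below the next marker.

**Lemma 6.** Let $0\le k<a$. There are cuts $\theta_0,\dots,\theta_J$ with the following properties.

1. For each $q\in W$, we have $t(s_k,q)=\theta_0(q)\le\dots\le\theta_J(q)<t(s_{k+1},q)$.
2. For each $0\le j<J$, at least $5/6$ of the pairs $(p,e)\in H\times\binom W2$ satisfy $\mathit{first}(p,e,\theta_j)\le\theta_{j+1}(q)$, where $q$ is the woman of that contract.

*Proof.* Put $\theta_0(q)=t(s_k,q)$. Suppose that $j<J$ and that $\theta_0,\dots,\theta_j$ have been defined by the rule below and satisfy the inequalities of property 1. In particular, they are cuts.

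For $q\in W$, form a bipartite graph $G_j(q)$ with vertex classes $H$ and $W\setminus\{q\}$. It has the edge $(p,r)$ if $\mathit{first}(p,\{q,r\},\theta_j)$ is a contract with $q$. We call this contract the *value* of the edge; it is above $\theta_j(q)$. Each pair $(p,e)$ yields exactly one edge in exactly one of these graphs.

If $G_j(q)$ has $2J$ vertex-disjoint edges, choose $2J$ such edges whose lowest value is as high as possible, and let $\theta_{j+1}(q)$ be that lowest value. Otherwise let $\theta_{j+1}(q)=\theta_j(q)$.

In either case, the edges of value above $\theta_{j+1}(q)$ do not include $2J$ disjoint edges. By Kőnig's theorem they are covered by fewer than $2J$ vertices. Every vertex has degree at most $|H|$, so there are at most $2J|H|$ of these edges. Summing over $q$, the fraction of pairs $(p,e)$ that violate the inequality of property 2 is at most
$$\frac{2J\,|H|\,|W|}{|H|\binom{|W|}2}=\frac{4J}{|W|-1}\le\frac{4J}{a}\le\frac16 .$$

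It remains to prove that $\theta_{j+1}(q_0)<t(s_{k+1},q_0)$ for every $q_0\in W$. We build a chain that starts at $q_0$. We keep a current woman $q_i$ and a counter $u$, beginning with $i=0$ and $u=j+1$. While $u>0$, we do the following.

- If $\theta_u(q_i)=\theta_{u-1}(q_i)$, decrease $u$ by one.
- Otherwise $G_{u-1}(q_i)$ has $2J$ disjoint edges of value at least $\theta_u(q_i)$. Since $i\le j+1-u<J$, one of them avoids the $2i$ vertices $p_1,\dots,p_i,q_0,\dots,q_{i-1}$. Call it $(p_{i+1},q_{i+1})$, and call its value $c_{i+1}$. Decrease $u$ by one and make $q_{i+1}$ the current woman.

When $u=0$, let $q_h$ be the current woman and put $c_{h+1}=\theta_0(q_h)=t(s_k,q_h)$.

Let $u_i$ be the value of the counter when $q_i$ becomes current. By construction,
$$c_{i+1}\ge\theta_{u_i}(q_i)>\varnothing\quad(0\le i\le h),\qquad c_i=\mathit{first}(p_i,\{q_{i-1},q_i\},\theta_{u_i})\quad(1\le i\le h).$$
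A contract with $q_i$ that precedes $c_i$ on the list of $p_i$ is therefore at most $\theta_{u_i}(q_i)\le c_{i+1}$. It differs from $c_{i+1}$, which belongs to another man. The preceding contracts with women of $B$ are harmless by Lemma 4. So we have built a chain anchored at $s_k$, and Lemma 5 gives
$$\theta_{j+1}(q_0)\le c_1<t(s_{k+1},q_0).\qquad∎$$

For $0\le k<a$ and $0\le j<J$, take the cuts that Lemma 6 provides for $k$. The *band* $(k,j)$ consists of the contracts $c$ with a woman $q\in W$ such that $\theta_j(q)<c\le\theta_{j+1}(q)$. We call $\theta_j$ the *floor* of the band. A pair $(p,e)$ *hits* the band if $\mathit{first}(p,e,\theta_j)$ belongs to it.

By Lemma 6, there are $K$ bands, they are pairwise disjoint, and each is hit by at least $5/6$ of the pairs $(p,e)$.

## 4 The Number of Proposals

In this section we use the bands to count proposals on two random families of plain instances. The set $Q_0$ is fixed in advance, so neither family depends on the scheme.

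### 4.1 All Proposals

**Theorem 1.** Let $n\ge480$ and $2\le d\le a=\lfloor n/20\rfloor$. Let each man independently report a uniformly random $d$-element subset of $Q_0$, so that $m=nd$. For every sound scheme, the expected number of proposals is at least
$$\tfrac43\,a\,d\,K=\Omega(mn^2).$$
In particular, every strategyproof Pareto-stable proposal scheme makes $\Omega(n^4)$ proposals on some instance.

*Proof.* For a carrier $p$, a $d$-element set $T\subseteq Q_0$, and $q\in T$, let $y(p,T,q)$ be the minimum of $K$ and the number of contracts with $q$ on the list of $p$ for the report $T$. Let $y(p,T)=\sum_{q\in T}y(p,T,q)$. Then $y(p,T)\le dK$, and the list has length at least $y(p,T)$.

Choose a carrier $p$, a $d$-element set $T\subseteq Q_0$, and a pair $e\subseteq T$ uniformly at random. Put $B=T\setminus e$. Conditional on $B$, the pair $(p,e)$ is uniform on $H\times\binom{Q_0\setminus B}2$. Since $|B|\le a-2$, Section 3 applies to $B$, and $(p,e)$ hits at least $5K/6$ of the corresponding bands in expectation.

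Distinct bands that are hit yield distinct contracts with women of $e$ on the list for $T$, and at most $K$ bands are hit. So the number of bands hit is at most $\sum_{q\in e}y(p,T,q)$. Taking expectations,
$$\frac2d\,\mathbb E\,[y(p,T)]=\mathbb E\Big[\sum_{q\in e}y(p,T,q)\Big]\ge\frac{5K}6 .$$

Now let $T_p$ be the report of $p$ in the random instance. At most $|Q_0|=2a$ men are matched. By (D2), every other man proposes his whole list. The number of proposals is thus at least $\sum_{p\in H}y(p,T_p)-2a\,dK$, whose expectation is at least
$$8a\cdot\frac{5dK}{12}-2a\,dK=\frac43\,a\,d\,K .$$
The last claim follows by taking $d=a$. ∎

### 4.2 Accepted Proposals

An implementation might let the women announce what they hold, so that the men can skip proposals that would be refused at once. The next bound is unaffected by such savings.

**Theorem 2.** Let $n\ge480$. There is a distribution over plain instances, in which $m\le n$ and each man has at most two acceptable women, with the following property. For every sound scheme and every way of choosing the proposers in Algorithm 1, the expected number of accepted proposals is at least $aK/54=\Omega(n^3)$.

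*Proof.* Split $Q_0$ uniformly at random into pairs $e_1,\dots,e_a$. Independently, choose a uniformly random sequence of $a$ disjoint triples of men. The men of the $i$th triple report $e_i$, and all other men report the empty set. Then $m=6a\le n$. We use the bands for $B=\emptyset$.

Suppose that the $i$th triple consists of carriers, and consider a band that $(p,e_i)$ hits for all three men $p$ of the triple. Let $\theta$ be its floor. One of the three men ends unmatched and proposes his whole list. So at some point a contract above $\theta$ is proposed to a woman of $e_i$.

Consider the first such proposal. It is accepted, since nothing above $\theta$ was proposed to that woman before. It equals $\mathit{first}(p,e_i,\theta)$ for its proposer $p$, so it lies in the band. Since the bands are disjoint, each band of this kind accounts for a different accepted proposal to $e_i$.

The $i$th triple consists of carriers with probability at least $((8a-2)/n)^3$. This is at least $1/27$, because $n\le20a+19$ and $a\ge24$. Conditional on this event, each of the three pairs $(p,e_i)$ is uniform on $H\times\binom{Q_0}2$. Hence all three hit a given band with probability at least $1-3/6$. Summing over the $K$ bands and the $a$ triples gives $aK/54$. ∎

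Since the distributions do not depend on the scheme, both bounds hold for any lottery over sound schemes that is drawn independently of the reports.

Theorem 2 also separates proposal schemes from the algorithm of [6]. On these instances that algorithm performs $O(n)$ Hungarian steps on a graph with $O(n)$ edges, which takes $O(n^2\log n)$ time.

## 5 A Scheme That Attains the Bound

We now return to arbitrary SMIW instances. Ties may occur on both sides and may involve $\varnothing$.

### 5.1 Algorithm

Let $\rho_q(p)$ be the number of tiers of $q$ that are no better than the tier of $p$. Thus $1\le\rho_q(p)\le n+1$, and better men have larger values.

A *price scheme* has a positive integer parameter $\ell$ and positive integer *caps* $\mathit{hi}(p,q)$. We require that $\mathit{hi}(p,q)=\mathit{hi}(p,q')$ whenever $p$ is indifferent between $q$ and $q'$.

**Algorithm 2** (price scheme).

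1. Put $\mathit{lo}(p,q)=-\ell\,\rho_q(p)$. Create a contract $(p,q,x)$ for each integer *price* $x$ with $\mathit{lo}(p,q)\le x\le\mathit{hi}(p,q)$. Give $\varnothing$ the price $0$.
2. Each woman ranks her contracts and $\varnothing$ first by tier. Within a tier she favors higher prices.
3. Each man orders his contracts and $\varnothing$ first by tier. Within a tier he favors lower prices.
4. Break the remaining ties in a fixed way. Let each man list, in order, the contracts that he prefers to $\varnothing$, and run Algorithm 1.

No money changes hands; the prices are only labels. Let $\mu$ be the output matching. The *outcome* of an agent $v$ is the final contract of $v$, or $\varnothing$, and $\pi(v)$ denotes its price.

Lemma 7 gives weak stability and relates the prices of agents who would be willing to pair up. Lemma 8 deduces efficiency, provided that the men finish well short of their caps. Lemma 9 verifies this condition for caps that do not depend on the reports.

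**Lemma 7.** The matching $\mu$ is weakly stable. Moreover, suppose that $q\succeq_p\mu(p)$ and $p\succeq_q\mu(q)$.

1. If both agents are indifferent, then $\pi(q)\ge\pi(p)-1$.
2. If $p\succ_q\mu(q)$, then $\pi(q)\ge\pi(p)+\ell$.
3. If $q\succ_p\mu(p)$, then $\pi(q)\ge\mathit{hi}(p,q)$.

*Proof.* No agent prefers $\varnothing$ to their outcome, so $\mu$ is individually rational. By (D1) and (D2), no contract is preferred by both of its agents to their outcomes. If $q\succ_p\mu(p)$ and $p\succ_q\mu(q)$, then $(p,q,0)$ would be such a contract. Hence $\mu$ is weakly stable, and in cases 2 and 3 the other agent is indifferent.

In case 1 we have $\pi(p)\le\mathit{hi}(p,q)$ and $\pi(q)\ge\mathit{lo}(p,q)$. Indeed, these bounds are constant on tiers, and an unmatched agent has price $0$. If $\pi(q)\le\pi(p)-2$, then the contract $(p,q,\pi(q)+1)$ exists and both agents prefer it to their outcomes, which is impossible.

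In case 2, $q$ prefers $(p,q,\mathit{lo}(p,q))$ to her outcome. So $p$ does not, and $\pi(p)\le\mathit{lo}(p,q)$. If $q$ is matched, then $\pi(q)\ge\mathit{lo}(\mu(q),q)\ge\mathit{lo}(p,q)+\ell$. Otherwise $\pi(q)=0\ge\mathit{lo}(p,q)+\ell$.

In case 3, $p$ prefers $(p,q,\mathit{hi}(p,q))$ to his outcome. So $q$ does not, and $\pi(q)\ge\mathit{hi}(p,q)$. ∎

**Lemma 8.** Suppose that $\pi(p)\le\mathit{hi}(p,q)-\ell$ whenever $q\succ_p\mu(p)$. Then $\mu$ is not dominated by any matching that has at most $\ell$ pairs outside $\mu$.

*Proof.* Suppose that such a matching $\mu'$ dominates $\mu$, and let
$$S=\sum_{(p,q)\in\mu'}\big(\pi(q)-\pi(p)\big).$$
A pair of $\mu'$ that also belongs to $\mu$ contributes $0$. By Lemma 7 and the hypothesis, any other pair contributes at least $-1$, and at least $\ell$ if one of its agents is strictly better off. Some agent is strictly better off, and by individual rationality that agent is matched in $\mu'$. Hence $S\ge\ell-(\ell-1)>0$.

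On the other hand, the men's prices and the women's prices have the same total. Therefore
$$S=\sum_{p:\ \mu'(p)=\varnothing}\pi(p)\;-\sum_{q:\ \mu'(q)=\varnothing}\pi(q).$$
An agent $v$ who is unmatched in $\mu'$ has $\mu(v)$ in the same tier as $\varnothing$. Since $v$ does not prefer $\varnothing$ to their outcome, $\pi(v)\le0$ if $v$ is a man, and $\pi(v)\ge0$ if $v$ is a woman. Thus $S\le0$, a contradiction. ∎

Number the men from $1$ to $n$ in advance. The *priority scheme* is the price scheme with $\ell=n$ in which the $i$th man has cap $2ni$ at every woman. We write $\mathit{hi}(p)$ for the cap of $p$.

**Lemma 9.** In the priority scheme, $\pi(p)\le\mathit{hi}(p)-n$ for every man $p$.

*Proof.* We use a last-proposal argument of the kind found in [13]. Suppose that $\pi(p)>\mathit{hi}(p)-n$. Then $\pi(p)>n$, so $p$ is matched. Let $[\alpha,\beta]$ be the maximal interval of integers containing $\pi(p)$ in which every integer is the price of a final contract. It contains at most $n$ integers, so $\alpha\ge2$. Let $Z$ be the set of men whose prices lie in $[\alpha,\beta]$. All of them are matched, and $p\in Z$.

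In some execution, consider the last proposal made by a man of $Z$. It is his final contract, say $(p',q,x')$, where $x'=\pi(q)\in[\alpha,\beta]$. Earlier he proposed $(p',q,x'-1)$, and it was rejected. That contract is above $\varnothing$, because $p'\succeq_q\varnothing$ and $x'-1\ge1$.

So just before the last proposal, $q$ holds a contract $(p'',q,x)$ that lies between these two contracts in her ranking. It follows that she is indifferent between $p''$ and $p'$, and that $x\ge x'-1\ge\alpha-1$.

The man $p''$ is now rejected. He is not in $Z$, since otherwise he would propose again. He prefers $(p'',q,x)$ to his outcome, so $q\succeq_{p''}\mu(p'')$. We distinguish two cases.

Case 1: $p''$ is indifferent between $q$ and $\mu(p'')$. Then $\pi(p'')\ge x\ge\alpha-1\ge1$, so he is matched. Lemma 7(1) gives $\pi(p'')\le\pi(q)+1\le\beta+1$. By maximality, no final contract has price $\alpha-1$ or $\beta+1$. Hence $p''\in Z$, a contradiction.

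Case 2: $q\succ_{p''}\mu(p'')$. Lemma 7(3) gives $\alpha-1\le x\le\mathit{hi}(p'')\le\pi(q)\le\beta$. Hence $|\mathit{hi}(p'')-\pi(p)|\le n$. Since $0\le\mathit{hi}(p)-\pi(p)<n$, the caps of $p$ and $p''$ differ by less than $2n$. Thus $p''=p\in Z$, again a contradiction. ∎

**Theorem 3.** The priority scheme is a group strategyproof Pareto-stable proposal scheme for SMIW. It makes at most $(3n^2+n+1)\,m$ proposals. Consequently, the least worst-case number of proposals of a strategyproof Pareto-stable proposal scheme is $\Theta(n^4)$.

*Proof.* A matching has at most $n=\ell$ pairs, so Lemmas 7, 8, and 9 give Pareto-stability.

The contract set and the rankings do not depend on the men's reports, so a false report only changes its sender's list. A strictly better result for a man is also a strictly better outcome in his true order on contracts. Group strategyproofness therefore follows from the result of [15] stated in Section 2.2.

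All prices lie between $-n(n+1)$ and $2n^2$, and lists contain only contracts with acceptable women. This bounds the number of proposals. The last claim follows from Theorem 1. ∎

### 5.2 Further Discussion

The two factors of $n$ in the priority scheme mirror the two factors in $K$. There are $n$ different caps, as there are $\Omega(n)$ markers. Consecutive caps are $2n$ prices apart, as consecutive markers are $\Omega(n)$ bands apart.

Theorem 3 shows that Theorem 2 is also tight for $m\le n$. We do not know the optimal number of *accepted* proposals on dense instances. Our lower bounds use incomplete lists, and we leave open the case of complete lists in a balanced market. We also leave open what can be gained when the women answer in small groups, an arrangement that lies between proposal schemes and the fully joint response of [6].

## A Discussion of Schemes Without Strategyproofness

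Here we show that the lower bounds fail if the incentive requirement is removed. Define $\rho_p(q)$ for a man $p$ in the same way as $\rho_q(p)$ for a woman. Consider the price scheme with caps $\mathit{hi}(p,q)=\ell\,\rho_p(q)$, in which a man may offer more to women in his better tiers.

These caps depend on the men's reports. We still obtain a proposal scheme, because the women can rank contracts of all integer prices while each cap restricts only its owner's list.

**Theorem 4.** The output of this scheme is weakly stable, and it is not dominated by any matching with at most $\ell$ new pairs. If every agent has at most $k$ tiers, the scheme makes at most $(2k\ell+1)\,m$ proposals. On plain instances, it achieves weak stability and swap-optimality with at most $13m$ proposals for $\ell=2$, and Pareto-stability with at most $(6n+1)\,m$ proposals for $\ell=n$.

*Proof.* Suppose that $q\succ_p\mu(p)$. If $p$ is matched, then $\pi(p)\le\mathit{hi}(p,\mu(p))\le\mathit{hi}(p,q)-\ell$. Otherwise $\pi(p)=0\le\mathit{hi}(p,q)-\ell$. So Lemmas 7 and 8 give the first claim.

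All listed prices lie between $-k\ell$ and $k\ell$, which gives the second claim. In a plain instance, a woman has two tiers and a man has at most four. Each acceptable pair then contributes at most $6\ell+1$ contracts. A swap creates two new pairs, and any matching has at most $n$ pairs, so the last claim follows. ∎

Together with Theorem 1, this measures the cost of strategyproofness for weakly stable proposal schemes on plain instances. It raises the worst-case number of proposals by a factor of $\Omega(n^2)$ when swap-optimality is required, and by a factor of $\Omega(n)$ when Pareto-optimality is required.
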